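# Sharp Geometry-Aware Guarantees for Thompson Sampling in Linear Bandits with Changing Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Bayati (2023) certify the frequentist regret of linear Thompson sampling through an uncertainty ratio, which their main theorem bounds from the data when the actions form the unit sphere. That ratio can be of order $\sqrt{d\log T}$, too large to certify the minimax rate. We replace it with a directional ratio that yields a regret bound of the same form. The new ratio is at most $\sqrt2$ times their bound, and on the sphere it is at most 13 for every history. For general action sets, we bound it by a growth profile of the support function. It follows that uninflated Thompson sampling has regret $\tilde{\mathcal O}(d\sqrt T)$ on smooth, strongly convex sets, and on $\ell_q$ balls with $2\le q<\infty$, even if an adaptive adversary changes the set in every round. Earlier guarantees based on curvature need a fixed set. We also prove a converse. Over the linear images of a symmetric convex body, the regret is $\tilde{\mathcal O}(d\sqrt T)$ if and only if the profile is at most quadratic up to logarithms. Under a doubling condition, the profile determines the worst-case regret up to constants.

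## 1. Introduction

In a stochastic linear bandit, a decision-maker repeatedly picks an action in $\mathbb R^d$ and observes a noisy reward whose mean is linear in that action. No policy can guarantee regret below order $d\sqrt T$ over $T$ rounds, even on the unit sphere (Rusmevichientong and Tsitsiklis 2010). The optimistic algorithm OFUL attains this rate up to logarithms (Abbasi-Yadkori et al. 2011), but computing its action can be NP-hard (Dani et al. 2008).

Linear Thompson sampling (LinTS) needs only one linear optimization per round. Its general frequentist guarantee is $\tilde{\mathcal O}(d^{3/2}\sqrt T)$ and requires an inflated posterior (Agrawal and Goyal 2013, Abeille and Lazaric 2017). Without inflation it can fail (Hamidi and Bayati 2020).

Luo and Bayati (2023) proposed to detect such failures from the data. They bound regret in terms of the *uncertainty ratio* $\alpha_t$, the confidence width of the optimal action divided by that of the played action. Their main theorem (Theorem 2) gives a computable upper bound on $\alpha_t$ for the unit sphere, and their algorithm switches to OFUL when the bound is large. The theorem does not say that the bound is small, and Example 4 below shows that $\alpha_t$ itself need not be.

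This leaves two questions. Is there a data-driven ratio that controls regret and is provably small? For which action sets does LinTS need no correction? We make three *contributions*.

1. We introduce a *directional uncertainty ratio* $\rho_t$ that controls regret (Theorem 1). Our main theorem (Theorem 2) shows that it is at most $\sqrt2$ times the bound of Luo and Bayati. It also bounds $\rho_t$, for every history, by a *growth profile* of the current action set. On the sphere, uninflated LinTS always has $\rho_t\le13$.

2. We deduce $\tilde{\mathcal O}(d\sqrt T)$ regret for uninflated LinTS on adaptively changing sets with quadratic profile (Corollary 1). These include the smooth, strongly convex sets for which Abeille et al. (2025) proved this rate when the set is fixed.

3. We show that the profile characterizes when LinTS attains this rate over the linear images of a symmetric body (Theorem 3). For $\ell_q$ balls and $T$ polynomially large in $d$, the worst-case regret is $\Theta(d\sqrt T\log T)$ if $2\le q<\infty$. It is $\Theta((d\log T)^{q/(2q-2)}\sqrt T)$ if $1<q<2$.

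### 1.1. Other Related Literature

The closest line of work studies exploration caused by curvature. Abeille et al. (2025) prove $\mathcal O(d\sqrt T\log T)$ regret for uninflated randomized exploration on a fixed smooth, strongly convex set. Güçlü et al. (2026) analyze variants of LinTS and UCB on the sphere. Ben Yahmed et al. (2026) treat UCB with an undersized bonus on a fixed curved set. All three show that the design matrix grows in every direction relative to the geometry of one fixed set. Our argument uses no such growth, which is why the set may change. We borrow two devices: isolating one coordinate of the perturbation (Abeille et al. 2025), and testing the UCB value at two opposite displacements (Ben Yahmed et al. 2026). Gopalan (2026) obtains $\mathcal O(d\sqrt T)$ expected regret on any fixed set with a modified sampler, and leaves changing sets open.

A second line compares regret with information gained. It includes the information ratio (Russo and Van Roy 2016), the decision-estimation coefficient (Foster et al. 2021), and the decoupling coefficient (Zhang 2022). Theorem 1 follows this template. The prediction-error bound behind it is standard in online regression; see Abbasi-Yadkori et al. (2012) and Jun and Kim (2024, Appendix C). What is new is the bound on the resulting ratio for unmodified LinTS, together with its converse. Our doubling condition resembles those studied for convex functions by Forzani and Maldonado (2002).

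A third line concerns the bias of adaptive designs. Hamidi and Bayati (2020) use it to mislead LinTS. Lattimore (2023) shows in continuous time that the usual confidence radius cannot be improved. Our lower bound also begins by creating bias, and then exploits it using only linear images of a prescribed body.

## 2. Setup and Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B_d$ for its unit ball, and $\|x\|_V^2=x^\top Vx$. The standard basis is $u_1,u_2,\dots$. The support function of a compact set $\mathcal X$ is $J_{\mathcal X}(\theta)=\max_{x\in\mathcal X}\langle x,\theta\rangle$. The letter $G$ denotes a standard normal variable, and $\tilde{\mathcal O}$ hides polylogarithmic factors.

**Problem formulation and assumptions.** In round $t\le T$, the decision-maker sees $\mathcal X_t$, picks $x_t\in\mathcal X_t$, and observes $Y_t=\langle x_t,\theta^\star\rangle+\varepsilon_t$. With $J_t=J_{\mathcal X_t}$, the regret is
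$$\mathcal R(T)=\sum_{t=1}^T\big(J_t(\theta^\star)-\langle x_t,\theta^\star\rangle\big).$$
Let $\mathcal F_t$ be generated by the first $t-1$ rounds and by $\mathcal X_t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We normalize all scales to one.

**Assumption 1 (Bounded parameter).** $\|\theta^\star\|\le1$.

**Assumption 2 (Bounded action sets).** Each $\mathcal X_t$ is a nonempty compact subset of $\mathcal B_d$. It may depend on $\theta^\star$ and on all earlier rounds.

**Assumption 3 (Subgaussian noise).** Given $\mathcal F_t$ and the policy's randomization in round $t$, the conditional mean of $e^{s\varepsilon_t}$ is at most $e^{s^2/2}$ for all real $s$.

### 2.1. Regularized Least Squares and Prediction Error

Define
$$V_t=I+\sum_{s<t}x_sx_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}x_sY_s,$$
and abbreviate $e_t=\theta^\star-\hat\theta_t$, $z_t=\langle x_t,e_t\rangle$ and $w_t=\|x_t\|_{V_t^{-1}}^2\le1$. For $\delta\in(0,1)$, set
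$$\beta^2=1+d\log(1+T/d)+4\log(3/\delta),\qquad \mathcal E_t=\{\theta:\|\theta-\hat\theta_t\|_{V_t}\le\beta\}.$$

The next proposition combines standard facts. Appendix C includes a proof.

**Proposition 1.** *Every policy satisfies $\sum_{t\le T}w_t\le2d\log(1+T/d)$. Moreover, with probability at least $1-\delta/3$,*
$$\|e_t\|_{V_t}^2+\tfrac13\sum_{s<t}z_s^2\le\beta^2\qquad\text{for all }t\le T+1.$$

The usual estimate $z_t^2\le\beta^2w_t$ gives a bound on $\sum_tz_t^2$ that is larger by a factor of order $d\log T$. Our ratio is designed to exploit this slack.

## 3. POFUL Algorithms

We use the POFUL family of Luo and Bayati (2023). In round $t$, it draws a pivot $\tilde\theta_t$ and plays a maximizer $x_t$ in
$$U_t=\max_{x\in\mathcal X_t}\big\{\langle x,\tilde\theta_t\rangle+\tau_t\beta\|x\|_{V_t^{-1}}\big\}.$$
The law of the pivot and the number $\tau_t\ge0$ are determined by $\mathcal F_t$. We measure the spread of the pivot by
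$$\iota_t=\beta^{-1}\big(\mathbb E_t\|\tilde\theta_t-\hat\theta_t\|_{V_t}^2\big)^{1/2},$$
assumed finite. This is a root-mean-square version of their inflation parameter.

**Example 1 (UCB and OFUL).** Take $\tilde\theta_t=\hat\theta_t$ and $\tau_t=\tau\in(0,1]$. OFUL is the case $\tau=1$.

**Example 2 (LinTS).** Take $\tau_t=0$ and $\tilde\theta_t=\hat\theta_t+\sigma V_t^{-1/2}\eta_t$, with a fresh $\eta_t\sim\mathcal N(0,I)$. Then $\iota_t=\sigma\sqrt d/\beta$. We call the scale $\sigma=1$ *uninflated*. It is exact posterior sampling for a standard Gaussian prior and noise.

**Example 3 (Greedy).** Take $\tilde\theta_t=\hat\theta_t$ and $\tau_t=0$.

## 4. Frequentist Regret Analysis of POFUL

Luo and Bayati study $\alpha_t=\|x_t^\star\|_{V_t^{-1}}/\|x_t\|_{V_t^{-1}}$, where $x_t^\star$ is optimal. For $\tau_t=0$, their regret bound has order
$$\beta\Big(d\log T\sum_t(1+\alpha_t)^2(1+\iota_t)^2\Big)^{1/2}.\tag{1}$$
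Let $\mathcal E_t^{PVT}$ be an ellipsoid centered at $\hat\theta_t$ that contains the pivot with high probability. They replace $\alpha_t$ by
$$\bar\alpha_t=\frac{\sup\{\|x\|_{V_t^{-1}}:x\text{ is optimal for some }\theta\in\mathcal E_t\}}{\inf\{\|x\|_{V_t^{-1}}:x\text{ is optimal for some }\theta\in\mathcal E_t^{PVT}\}},$$
which we read as $\infty$ if the denominator vanishes. Their main theorem is a closed-form upper estimate of $\bar\alpha_t$ on the sphere. The following example shows that sharpening this estimate cannot give a constant bound.

**Example 4 (The uncertainty ratio can be large).** On the sphere, let $n\ge4\beta^2$ and
$$V_t=\operatorname{diag}(n^2,n,n^2,\dots,n^2),\qquad \hat\theta_t=u_1/2,\qquad \theta^\star=\hat\theta_t+\beta u_2/\sqrt n\in\mathcal E_t.$$
A unit vector satisfies $n^2\|x\|_{V_t^{-1}}^2=1+(n-1)\langle x,u_2\rangle^2$. This is $1$ for the greedy action and at least $\beta^2$ for $x_t^\star$, so $\bar\alpha_t\ge\beta$. For the uninflated LinTS action it is at most $1+16\eta_{t,2}^2$ whenever $\eta_{t,1}\ge-n/4$. Thus $\alpha_t$ itself is typically at least of order $\beta$. Ratios of order $\beta$ in (1) give only $\tilde{\mathcal O}(d^{3/2}\sqrt T)$.

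We therefore change the ratio. A candidate parameter $\theta$ should be compared with the prediction error that the policy would incur if $\theta$ were true.

**Definition 1.** The *pessimism* and the *information* at $\theta$ are
$$P_t(\theta)=\min\big\{2,(J_t(\theta)-\mathbb E_tU_t)_+\big\},\qquad I_t(\theta)=\frac{\beta^2}T+\mathbb E_t\min\big\{1,\langle x_t,\theta-\hat\theta_t\rangle^2+w_t\big\}.$$
The *directional uncertainty ratio* and the *regret proxy* are
$$\rho_t=\sup_{\theta\in\mathcal E_t\cap\mathcal B_d}\frac{P_t(\theta)}{\beta\sqrt{I_t(\theta)}},\qquad \mu_t=\rho_t+1+\iota_t+\tau_t,$$
where the supremum of the empty set is zero.

Both quantities are determined by the data before $x_t$ is drawn. OFUL has $\rho_t=0$ and $\mu_t=2$.

**Theorem 1 (Data-driven regret bound).** *Under Assumptions 1–3, with probability at least $1-\delta$, POFUL satisfies*
$$\mathcal R(T)\le8\beta^2\Big(\sum_{t=1}^T\mu_t^2\Big)^{1/2}.$$

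The proof is in Appendix C. The prefactor has the same order as in (1) when $\log(1/\delta)=\mathcal O(d\log T)$.

## 5. A Geometric Approach

### 5.1. The growth profile

For a set $\mathcal X$ with support function $J$, let
$$\omega(\theta,v)=\max\{J(\theta+v),J(\theta-v)\}-J(\theta).$$
The map $s\mapsto\omega(\theta,sv)$ is even and convex, and vanishes at zero. Hence it is nonnegative and nondecreasing on $[0,\infty)$, and
$$\omega(\theta,sv)\le s\,\omega(\theta,v)\qquad(0\le s\le1).\tag{2}$$

**Definition 2.** Suppose the convex hull of $\mathcal X$ contains the origin, so that $J\ge0$. For $r\ge1$ and $\epsilon\ge0$, the *growth profile* $g_{\mathcal X}(r,\epsilon)$ is the least $g\ge0$ such that
$$\omega(\theta,rv)\le g\,\big(\omega(\theta,v)+\epsilon J(\theta)\big)\qquad\text{for all }\theta,v.$$
It is $\infty$ if there is no such $g$, or if the convex hull misses the origin. We write $g_{\mathcal X}(r)=g_{\mathcal X}(r,0)$, so $g_{\mathcal X}(r,\epsilon)\le g_{\mathcal X}(r)$.

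The profile measures how much more the optimal value can gain from a long displacement than from a short one. For any linear map $L$, we have $J_{L\mathcal X}(\theta)=J_{\mathcal X}(L^\top\theta)$, and therefore $g_{L\mathcal X}\le g_{\mathcal X}$. The following examples are proved in Appendix C.

**Proposition 2.**

*(i) The sphere and all origin-centered ellipsoids have $g(r)\le r^2$.*

*(ii) Suppose $J\ge0$ and $F=J^2$ is differentiable. Suppose also that, for some norm $\|\cdot\|_*$ and constants $0<m\le M$,*
$$\tfrac m2\|h\|_*^2\le F(\theta+h)-F(\theta)-\langle\nabla F(\theta),h\rangle\le\tfrac M2\|h\|_*^2\qquad\text{for all }\theta,h.\tag{3}$$
*Then $g(r)\le(M/m)r^2$.*

*(iii) Let $1<q<\infty$, $p=q/(q-1)$ and $k\ge2$. The unit $\ell_q$ ball of $\mathbb R^k$ satisfies $g(r)\le C_qr^{\max\{2,p\}}$ and $g(r,\epsilon)\ge c_q\min\{r^p,1/\epsilon\}$, with positive constants depending only on $q$.*

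**Remark 1.** Condition (3) is the curvature assumption of Abeille et al. (2025) and Ben Yahmed et al. (2026). The former list $\ell_q$ balls among their examples. However, (3) fails for $q\ne2$, because $\|u_1+su_2\|_p^2-1\sim(2/p)|s|^p$ as $s\to0$. A quadratic profile is therefore a strictly weaker requirement.

### 5.2. Bounding the directional ratio

Our main theorem is proved in Appendix A.

**Theorem 2.** *The following hold in every round, for every history and every action set.*

*(a) Suppose $\tau_t=0$, $\mathbb E_t\tilde\theta_t=\hat\theta_t$, and $\mathcal E_t^{PVT}$ contains the pivot with conditional probability at least $1/2$. Then $\rho_t\le\sqrt2\,\bar\alpha_t$.*

*(b) For LinTS with scale $0<\sigma\le\beta$,*
$$\rho_t\le1+\frac{12\sigma}{\beta^2}\,g_{\mathcal X_t}\Big(\frac\beta\sigma,\frac\sigma{\sqrt T}\Big).$$
*In particular, uninflated LinTS has $\rho_t\le13$ on the sphere and on every origin-centered ellipsoid.*

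*(c) For UCB with $0<\tau\le1$, we have $\rho_t\le\tau\,g_{\mathcal X_t}(1/\tau)$.*

Part (a) applies to LinTS and Greedy, and shows that changing the ratio costs at most a constant. In Example 4, part (b) gains a factor of at least $\beta/13$. Substituting part (b) into Theorem 1 gives a regret bound.

**Corollary 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, LinTS with $0<\sigma\le\beta$ satisfies*
$$\mathcal R(T)\le8\sqrt T\Big(2\beta^2+\sigma\sqrt d\,\beta+12\sigma\max_{t\le T}g_{\mathcal X_t}\big(\beta/\sigma,\sigma/\sqrt T\big)\Big).\tag{4}$$
*If $g_{\mathcal X_t}(r)\le\kappa r^2$ for all $t$ and $r$, where $\kappa\ge1$, then uninflated LinTS has*
$$\mathcal R(T)=\mathcal O\Big(\kappa\big(d\log(1+T)+\log(1/\delta)\big)\sqrt T\Big).$$

For a fixed set satisfying (3), this recovers the leading order obtained by Abeille et al. (2025). Here an adversary may choose both the set and the norm in (3) anew in every round.

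**Remark 2.** Under the same quadratic bound, part (c) gives UCB regret at most $8(2+\kappa/\tau)\beta^2\sqrt T$. This extends the guarantee of Ben Yahmed et al. (2026) to changing sets, at the cost of a logarithmic factor.

### 5.3. The profile determines the regret

Let $K\subset\mathbb R^k$, $k\ge2$, be an origin-symmetric convex body. Define $\mathfrak R_K(d,T)$ as the supremum of $\mathbb E\mathcal R(T)$ for uninflated LinTS, over instances that satisfy Assumptions 1–3 and in which every $\mathcal X_t$ is a linear image of $K$. The linear maps may be singular. The next theorem is proved in Appendix B.

**Theorem 3.**

*(a) The following are equivalent.*

- *For some $C$, we have $\mathfrak R_K(d,T)\le Cd\sqrt T\log^C(3dT)$ for all $d,T\ge1$.*
- *For some $C$, we have $g_K(r,\epsilon)\le Cr^2\log^C(3r/\epsilon)$ for all $r\ge1$ and $0<\epsilon\le1$.*

*(b) Suppose $K$ is doubling, meaning that $g_K(2)\le D<\infty$. There are positive constants $c_D,C_D$, depending only on $D$, such that for $d\ge3$ and $T\ge d^{C_D}$,*
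$$c_D\le\frac{\mathfrak R_K(d,T)}{g_K\big(\sqrt{d\log T},\,T^{-1/2}\big)\sqrt T}\le C_D.$$

The lower bounds use standard Gaussian noise, so LinTS has the correct likelihood.

**Corollary 2.** *Let $K$ be an $\ell_q$ ball of dimension at least two. For $d\ge3$ and $T\ge d^{C_q}$, with constants depending only on $q$,*
$$\mathfrak R_K(d,T)=\begin{cases}\Theta\big(d\sqrt T\log T\big),&2\le q<\infty,\\[2pt] \Theta\big((d\log T)^{q/(2q-2)}\sqrt T\big),&1<q<2.\end{cases}$$

For $q<2$, a partial inflation helps. When $T\ge2d$, taking $\sigma=d^{1/q-1/2}$ in (4) gives regret $\tilde{\mathcal O}(d^{1/2+1/q}\sqrt T)$. This has a smaller power of $d$ than both the uninflated rate and the general $d^{3/2}\sqrt T$ bound.

## 6. A Meta-Algorithm for Course-Correction

The switching rule of Luo and Bayati carries over to the new ratio. Take uninflated LinTS or Greedy as the base rule, and fix a threshold $\rho\ge0$. In each round, compute an upper bound $\hat\rho_t$ on the directional ratio of the base rule. Follow the base rule if $\hat\rho_t\le\rho$, and play OFUL otherwise.

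Any computable bound $\hat\alpha_t\ge\bar\alpha_t$ permits $\hat\rho_t=\sqrt2\hat\alpha_t$. For LinTS, if $g_{\mathcal X_t}(r)\le\kappa_tr^2$ is known, we take
$$\hat\rho_t=\min\{\sqrt2\hat\alpha_t,\ 1+12\kappa_t\}.$$
The combined policy is a POFUL algorithm with $\mu_t\le\rho+2+\sqrt d/\beta$, so Theorem 1 applies.

**Corollary 3.** *Under Assumptions 1–3, with probability at least $1-\delta$, the corrected policy has regret at most $8((\rho+2)\beta^2+\sqrt d\,\beta)\sqrt T$. With LinTS as the base rule, it never calls OFUL in a round where $1+12\kappa_t\le\rho$.*

With $\rho=13$, corrected LinTS needs neither OFUL nor a spectral test in rounds that offer a sphere or a centered ellipsoid. This holds whatever sets appear in the other rounds.

## 7. Conclusion

Measuring uncertainty along the direction of the estimation error gives a regret certificate that is bounded by the geometry of the current action set alone. For linear images of a symmetric body, the same geometric quantity decides whether uninflated LinTS has regret $\tilde{\mathcal O}(d\sqrt T)$.

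Our converse uses adaptively chosen, low-rank images, so it does not characterize the regret on a single fixed set. That question remains open here, as does the efficient computation of $\rho_t$ for general sets.

## Appendix A. Proof of Theorem 2

Fix the round and write $J=J_t$ and $\mathbb E=\mathbb E_t$. Fix $\theta\in\mathcal E_t\cap\mathcal B_d$ with $P=P_t(\theta)>0$. Put $e=\theta-\hat\theta_t$ and $I=I_t(\theta)$. Since $w_t\le1$, we have $I\ge\mathbb Ew_t$.

**Part (a).** Let $x$ be optimal for $\theta$. Jensen's inequality gives $\mathbb EU_t\ge J(\hat\theta_t)$, so
$$P\le J(\theta)-J(\hat\theta_t)\le\langle x,e\rangle\le\beta\|x\|_{V_t^{-1}}.$$
Also, $\mathbb Ew_t$ is at least half the square of the denominator of $\bar\alpha_t$. Dividing proves the claim.

**Part (b).** Put $r=\beta/\sigma$, $\epsilon=\sigma/\sqrt T$ and $g=g_{\mathcal X_t}(r,\epsilon)$, and assume $g<\infty$. The proof has three steps.

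*Step 1. Reducing pessimism to one direction.* Since $P>0$, Jensen's inequality implies $e\ne0$. Write $e=bv$, where $\|v\|_{V_t}=\sigma$ and $0<b\le r$. Splitting $\eta_t$ along the unit vector $V_t^{1/2}v/\sigma$ gives
$$\tilde\theta_t=\xi+Gv,$$
where $G$ is standard normal, $\xi$ is independent of $G$, and $\mathbb E\xi=\hat\theta_t$. By Jensen's inequality and $P>0$,
$$J(\theta)\le\mathbb EJ(\xi+bv),\qquad \mathbb EJ(\xi)\le\mathbb EJ(\tilde\theta_t)<J(\theta)\le1.$$
Using (2) and Definition 2, we obtain
$$P\le\mathbb E\,\omega(\xi,bv)\le\frac br\,\mathbb E\,\omega(\xi,rv)\le\frac{bg}r\big(\mathbb E\,\omega(\xi,v)+\epsilon\big).\tag{5}$$

*Step 2. Lower bounding the prediction error.* Condition on $\xi$, and let $f(s)=J(\xi+sv)-J(\xi)$. Because $x_t$ is optimal for $\xi+Gv$, the number $\langle x_t,v\rangle$ is a subgradient of the convex function $f$ at $G$. Hence
$$G\ge1\ \Rightarrow\ \langle x_t,v\rangle\ge f(1),\qquad G\le-1\ \Rightarrow\ -\langle x_t,v\rangle\ge f(-1).$$
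Each event has probability greater than $1/7$, and $\omega(\xi,v)=\max\{f(1),f(-1)\}$. With $z=\langle x_t,e\rangle$, it follows that
$$b\,\mathbb E\,\omega(\xi,v)\le7\,\mathbb E|z|.\tag{6}$$

*Step 3. Passing to the information.* Let $\Gamma=\sigma g/\beta^2$. Then $g/r=\Gamma\beta$ and $g\epsilon=\Gamma\beta^2/\sqrt T\le\Gamma\beta\sqrt I$. Since $|z|\le\beta$,
$$|z|\le\min\{1,|z|\}+\beta\min\{1,z^2\},$$
so $\mathbb E|z|\le\sqrt I+\beta I$. Now (5) and (6) give
$$P\le8\Gamma\beta\sqrt I+7\Gamma\beta^2I.$$
We also have $P\le2$, and $\min\{2,a+a'\}\le a+\sqrt{2a'}$ for $a,a'\ge0$. Therefore
$$\frac P{\beta\sqrt I}\le8\Gamma+\sqrt{14\Gamma}\le1+12\Gamma.$$
The bound of 13 follows from Proposition 2(i).

**Part (c).** By the Cauchy–Schwarz inequality and the choice of $x_t$,
$$J(\hat\theta_t\pm\tau e)\le U_t\le J(\hat\theta_t)+\tau\beta\sqrt{w_t}.$$
Thus $\omega(\hat\theta_t,\tau e)\le\tau\beta\sqrt I$. Since $U_t\ge J(\hat\theta_t)$,
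$$P\le\omega(\hat\theta_t,e)\le g_{\mathcal X_t}(1/\tau)\,\tau\beta\sqrt I.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 3

In this appendix, $J$, $\omega$ and $g$ refer to $K$. Since $J$ is a norm,
$$J(v)-2J(\theta)\le\omega(\theta,v)\le J(v).\tag{7}$$
The first lemma turns rapid growth of $\omega$ into regret. The second shows that a doubling body cannot have a subquadratic profile.

**Lemma 1.** *Let $c=10^{-5}$. Suppose the integers $d,n,T$ satisfy $3\le d\le n\le cT$, and $1\le r\le c\sqrt{d\log(1+n/d)}$. Let $\theta,v\in\mathbb R^k$ satisfy $\omega(\theta,rv)>2r\,\omega(\theta,v)$, and define $\Omega^2=\mathbb E\big[\omega(\theta,(1+8|G|)v)^2\big]$. Then*
$$\mathfrak R_K(d,T)\ge\frac{cT\,\omega(\theta,rv)}{\sqrt T\,\Omega+J(\theta)+\sqrt n\,J(v)}.$$

**Lemma 2.** *If $g(2)\le D$, then $g(r,\epsilon)\ge D^{-6}/(r^{-2}+2\epsilon)$ for all $r\ge1$ and $\epsilon\ge0$.*

### B.1. Deducing Theorem 3 and Corollary 2

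LinTS does not depend on $\delta$. Taking $\delta=1/(2T)$ in (4) and using $\mathcal R(T)\le2T$ gives
$$\mathfrak R_K(d,T)\le1+8\sqrt T\big(2\beta^2+\sqrt d\,\beta+12g(\beta,T^{-1/2})\big).\tag{8}$$

**Part (a).** The profile bound implies the regret bound by (8).

Conversely, assume the regret bound. Fix $r\ge1$, $\epsilon\in(0,1]$, $\theta$ and $v$, and write $\omega_s=\omega(\theta,sv)$. We may assume $\omega_r>2r\omega_1$, since otherwise the required inequality already holds. For a large constant $A$, set
$$T=\lceil(3r/\epsilon)^A\rceil,\qquad \ell=1+16\sqrt{\log T},\qquad d=n=\lceil2(r\ell/c)^2\rceil.$$
Then $n\le cT$. By (2), Lemma 1 applies with $(r\ell,v/\ell)$ in place of $(r,v)$.

The event $1+8|G|>\ell$ has probability at most $2T^{-2}$. So (7) and the Cauchy–Schwarz inequality give $\Omega^2\le\omega_1^2+C'J(v/\ell)^2/T$, where $C'$ denotes an absolute constant. Moreover,
$$\sqrt n\,J(v/\ell)\le C'J(rv)\le C'\big(\omega_r+2J(\theta)\big).$$
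Comparing Lemma 1 with the assumed regret bound yields
$$\omega_r\le\Pi\Big(\omega_1+\frac{J(\theta)+\omega_r}{\sqrt T}\Big),\qquad \Pi=C_1r^2\log^{C_1}T,$$
where $C_1$ depends only on the constant in that bound.

Choose $A$ so large that $\Pi\le\sqrt T/2$ and $T^{-1/2}\le\epsilon$ for all $r$ and $\epsilon$. Then $\omega_r\le2\Pi(\omega_1+\epsilon J(\theta))$. Since $\log T\le(A+1)\log(3r/\epsilon)$, the profile bound follows.

**Part (b).** Implied constants now depend only on $D$. We may take $D\ge4$, and we set $\nu=\log_2D$. Iterating the doubling condition gives, for $s\ge1$,
$$\omega(\theta,sv)\le Ds^\nu\omega(\theta,v),\qquad g(sr,\epsilon)\le Ds^\nu g(r,\epsilon).\tag{9}$$
Let $r_*=\sqrt{d\log T}$ and $\epsilon=T^{-1/2}$. For large $C_D$, we have $\beta\asymp r_*$ and $r_*^2\le\sqrt T$. Lemma 2 then gives $g(r_*,\epsilon)\gtrsim r_*^2$, and the upper bound follows from (8) and (9).

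For the lower bound, take $n=\lfloor T^{1/\nu}\rfloor$ and $r=c\sqrt{d\log(1+n/d)}$. For large $C_D$, we have $d^2\le n\le cT$ and $1\le r\asymp r_*$. Enlarging $C_D$ again, Lemma 2 gives $g(r,\epsilon)\ge4r$. By the definition of the profile, some $\theta,v$ satisfy
$$\omega(\theta,rv)>\tfrac12g(r,\epsilon)\big(\omega(\theta,v)+\epsilon J(\theta)\big).$$
This pair meets the hypothesis of Lemma 1. By (7) and (9), we have $\Omega\lesssim\omega(\theta,v)$ and
$$\sqrt n\,J(v)\le\omega(\theta,\sqrt n\,v)+2J(\theta)\le D\sqrt T\,\omega(\theta,v)+2J(\theta).$$
The denominator in Lemma 1 is therefore $\lesssim\sqrt T(\omega(\theta,v)+\epsilon J(\theta))$. We conclude that
$$\mathfrak R_K(d,T)\gtrsim g(r,\epsilon)\sqrt T\gtrsim g(r_*,\epsilon)\sqrt T.$$

**Corollary 2.** For large $C_q$, we have $r_*^{\max\{2,p\}}\le\sqrt T$. Proposition 2(iii) and Lemma 2 then give $g(r_*,T^{-1/2})\asymp r_*^{\max\{2,p\}}$, and part (b) applies. $\blacksquare$

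### B.2. Proof of Lemma 1

Let $\theta^\star=u_1$, let the noise be independent standard Gaussian, and put $N=\lfloor T/3\rfloor$. The adversary uses three stages, of lengths $N$, $n$ and $N$, and offers $\{0\}$ afterwards. Every segment $[-x,x]$ is a linear image of $K$, and on such a segment LinTS plays $\pm x$ almost surely.

Write $f(s)=J(\theta+sv)-J(\theta)$. Changing the sign of $v$ if needed, assume $f(r)=\omega(\theta,rv)$.

*Step 1. Revealing one coordinate.* Offer $[-u_1,u_1]$ for $N$ rounds. Afterwards, the error $e_t$ is parallel to $u_1$, and $(N+1)\langle u_1,e_t\rangle^2$ has mean one.

*Step 2. Creating bias in the other coordinates.* In the $j$th round of the second stage, offer $[-x,x]$, where $x$ minimizes $x^\top V_tx$ among unit vectors orthogonal to $u_1$ and $e_t$. This subspace has dimension at least $d-2\ge d/3$. Taking the trace of $V_t$ on it gives $x^\top V_tx\le1+3(j-1)/d$. Since $w_t\ge1/(x^\top V_tx)$,
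$$\frac{w_t}{1+w_t}\ge c_j:=\frac d{3(d+j-1)},\qquad \sum_{j=1}^nc_j\ge\frac d3\log(1+n/d).$$

Let $W$ and $\bar e$ be the design matrix and the error after this stage. The matrix $W$ is block diagonal with respect to $u_1$ and its orthogonal complement, and the first coordinate of the error has not changed. Let $e_\perp$ be the component of $\bar e$ orthogonal to $u_1$, and put $B=\|e_\perp\|_W$. Throughout the stage $z_t=0$, so identity (12) of Appendix C gives
$$\sum_{j=1}^nc_j\varepsilon_{N+j}^2\le B^2\le\sum_{j=1}^n\varepsilon_{N+j}^2.$$

The second moment of the left-hand sum is at most three times its squared mean. By the Paley–Zygmund inequality, the sum is at least half its mean with probability at least $1/12$. Together with two applications of Markov's inequality, this shows that, with probability at least $1/24$,
$$\frac d6\log(1+n/d)\le B^2\le48n,\qquad (N+1)\langle u_1,\bar e\rangle^2\le48.$$
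Condition on any such history. Our choice of $c$ ensures
$$10r\le B\le\sqrt N/5,\qquad \|\bar e\|_W\le2B,\qquad N\ge\max\{400,T/4\}.$$

*Step 3. Aligning $K$ with the bias.* Let $\zeta=We_\perp/B$. Then
$$\zeta\perp u_1,\qquad \|\zeta\|_{W^{-1}}=1,\qquad \|\zeta\|\le\sqrt{1+n},\qquad \langle\zeta,\bar e\rangle=B.$$
Call a round of the third stage *active* if $\|e_t-\bar e\|_W\le B/2$. In inactive rounds, offer $\{0\}$. In an active round,
$$h_t:=\langle u_1,\hat\theta_t\rangle\in[\tfrac12,\tfrac32],\qquad b_t:=\langle\zeta,e_t\rangle/h_t\in[B/3,3B].$$
Define $\zeta_t=\zeta+b_tu_1$. Because $\langle\zeta,\hat\theta_t\rangle=-\langle\zeta,e_t\rangle$, we have
$$\langle\zeta_t,\hat\theta_t\rangle=0,\qquad \langle\zeta_t,\theta^\star\rangle=b_t\ge r,\qquad \|\zeta_t\|_{W^{-1}}\le2,\qquad \|\zeta_t\|\le23\sqrt n.$$
Offer
$$\mathcal X_t=\big\{a(\langle y,\theta\rangle u_1+\langle y,v\rangle\zeta_t):y\in K\big\},\qquad a=\frac1{50\big(\sqrt T\,\Omega+J(\theta)+\sqrt n\,J(v)\big)}.$$
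This is a linear image of $K$ contained in $\mathcal B_d$.

LinTS plays the image of some $y_t\in K$ that maximizes $\langle y,H\theta+Zv\rangle$, where $H=\langle u_1,\tilde\theta_t\rangle$ and $Z=\langle\zeta_t,\tilde\theta_t\rangle$. Recall that $V_t\succeq W$. Given $\mathcal F_t$, the variable $Z$ is therefore centered Gaussian with variance at most $4$, and $H<1/4$ has probability at most $e^{-N/32}$.

When $H\ge1/4$, the number $\langle y_t,v\rangle$ is a subgradient of $f$ at $s=Z/H$. It thus lies between $f(s)-f(s-1)$ and $f(s+1)-f(s)$. Convexity gives $|f(s')|\le\omega(\theta,s'v)$ for every $s'$, so
$$|\langle y_t,v\rangle|\le2\,\omega\big(\theta,(1+4|Z|)v\big).\tag{10}$$

*Step 4. Showing that the bias persists.* Let $\Lambda$ be the sum of $\|x_t\|_{W^{-1}}^2$ over the third stage. We use (10) when $H\ge1/4$, and $\|x_t\|_{W^{-1}}\le1$ otherwise. This gives
$$\mathbb E\Lambda\le2a^2J(\theta)^2+32Na^2\Omega^2+Ne^{-N/32}\le0.01.$$

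Let $S_t=\sum_s\varepsilon_sx_s$, summed over the third-stage rounds before $t$. By Markov's and Doob's inequalities, with probability at least $0.9$ we have both $\Lambda\le1/8$ and $\max_t\|S_t\|_{W^{-1}}\le1$. The least-squares update gives
$$V_t(e_t-\bar e)=-(V_t-W)\bar e-S_t.$$
Since $V_t\succeq W$, on this event
$$\|e_t-\bar e\|_W\le\|(V_t-W)\bar e+S_t\|_{W^{-1}}\le\Lambda\|\bar e\|_W+1\le B/4+1\le B/2.$$
So each round of the third stage is active with probability at least $0.9$.

*Step 5. Summing the regret.* In an active round, the event $\{H\ge1/4,\ Z\le0\}$ has conditional probability at least $1/3$. On this event, $\langle y_t,v\rangle\le f(1)\le f(r)/(2r)$. Convexity and $b_t\ge r$ give $f(b_t)\ge b_tf(r)/r$. The regret of the round is then
$$a\big(J(\theta+b_tv)-\langle y_t,\theta\rangle-b_t\langle y_t,v\rangle\big)\ge a\Big(f(b_t)-\frac{b_tf(r)}{2r}\Big)\ge\frac{af(r)}2.\tag{11}$$
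Every round has nonnegative regret. Removing the conditioning of Step 2 and summing (11), we obtain
$$\mathbb E\mathcal R(T)\ge\frac1{24}\cdot0.9\cdot\frac13\cdot\frac T4\cdot\frac{af(r)}2,$$
which implies the claim. $\blacksquare$

### B.3. Proof of Lemma 2

By Auerbach's lemma, a two-dimensional subspace of $(\mathbb R^k,J)$ has a basis $a_1,a_2$ with $J(a_1)=J(a_2)=1$ and $J(s_1a_1+s_2a_2)\ge\max\{|s_1|,|s_2|\}$.

Let $N=\lceil r\rceil$. The function $s\mapsto J(a_1+sa_2)$ is convex and 1-Lipschitz. Its second differences with step $1/N$, taken at $0,1/N,\dots,(N-1)/N$, telescope to at most $2/N$. So for some $s\in[0,1]$, the vectors $\theta=a_1+sa_2$ and $h=a_2/N$ satisfy
$$1\le J(\theta)\le2,\qquad J(\theta+h)+J(\theta-h)-2J(\theta)\le2/N^2.$$

Choose $y\in K$ with $\langle y,\theta\rangle=J(\theta)$. Put $\gamma=\langle y,h\rangle/J(\theta)\in[-1,1]$ and $v=(h-\gamma\theta)/2$, so that $\langle y,v\rangle=0$. The function $\Psi=J-\langle y,\cdot\rangle$ is nonnegative and sublinear. It satisfies $\Psi(\theta)=0$ and $\Psi(\theta\pm h)\le2/N^2$. Since
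$$\theta\pm v=\tfrac12(\theta\pm h)+\tfrac12(1\mp\gamma)\theta,$$
we obtain $\omega(\theta,v)=\max_\pm\Psi(\theta\pm v)\le N^{-2}\le r^{-2}$.

On the other hand, $2J(v)\ge\max\{|\gamma|,\,1/N-|\gamma|\}\ge1/(2N)$. By (7), $\omega(\theta,20Nv)\ge5-4=1$. Since $20N\le2^6r$, doubling gives $\omega(\theta,rv)\ge D^{-6}$. Substituting this pair into Definition 2 proves the lemma. $\blacksquare$

## Appendix C. Other Proofs

### C.1. Proof of Proposition 1

We have $\sum_{s<t}\log(1+w_s)=\log\det V_t\le d\log(1+T/d)$ for $t\le T+1$. The first claim follows because $w\le2\log(1+w)$ on $[0,1]$.

Let $Q_t=\|e_t\|_{V_t}^2$. From $V_{t+1}e_{t+1}=V_te_t-\varepsilon_tx_t$ and the Sherman–Morrison formula,
$$Q_{t+1}=Q_t+\frac{w_t\varepsilon_t^2-2z_t\varepsilon_t-z_t^2}{1+w_t}.\tag{12}$$

Let $\varepsilon$ be 1-subgaussian and $0\le a<1/2$. Writing $e^{a\varepsilon^2}=\mathbb E_Ge^{\sqrt{2a}\,G\varepsilon}$ shows that
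$$\mathbb Ee^{a\varepsilon^2+b\varepsilon}\le(1-2a)^{-1/2}\exp\Big(\frac{b^2}{2(1-2a)}\Big).$$
Apply this with $a=w_t/(4(1+w_t))$ and $b=-z_t/(2(1+w_t))$. We get
$$\mathbb E\big[e^{(Q_{t+1}-Q_t)/4}\mid\mathcal F_t,x_t\big]\le\Big(\frac{1+w_t}{1+w_t/2}\Big)^{1/2}e^{-z_t^2/(4(2+w_t))}\le(1+w_t)^{1/4}e^{-z_t^2/12}.$$
Hence
$$\exp\Big\{\tfrac14\Big(Q_t+\tfrac13\sum_{s<t}z_s^2-\log\det V_t\Big)\Big\}$$
is a nonnegative supermartingale with initial value at most $e^{1/4}$. Ville's inequality proves the second claim. $\blacksquare$

### C.2. Proof of Theorem 1

Let $X_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable. On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. The resulting exponential supermartingales show that each of the following holds with probability at least $1-\delta/3$:
$$\sum_t\mathbb E_tX_t\le2\sum_tX_t+2\log\frac3\delta,\qquad \sum_tX_t\le2\sum_t\mathbb E_tX_t+\log\frac3\delta.$$

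Apply the first inequality to $\min\{1,z_t^2+w_t\}$, and the second to half the regret of round $t$. Let $\Delta_t$ be the conditional mean of that regret. Combining with Proposition 1, with probability at least $1-\delta$ we have $\theta^\star\in\mathcal E_t$ for all $t$, and
$$\sum_tI_t(\theta^\star)\le7\beta^2+4d\log(1+T/d)+2\log(3/\delta)\le11\beta^2,\qquad \mathcal R(T)\le2\sum_t\Delta_t+\frac{\beta^2}2.$$

By the definition of $U_t$,
$$\Delta_t=J_t(\theta^\star)-\mathbb E_tU_t+\mathbb E_t\big[\langle x_t,\tilde\theta_t-\hat\theta_t\rangle+\tau_t\beta\sqrt{w_t}-z_t\big].$$
When $\theta^\star\in\mathcal E_t$, the Cauchy–Schwarz inequality bounds the last expectation by $(\iota_t+\tau_t+1)\beta\sqrt{\mathbb E_tw_t}$. Since also $\Delta_t\le2$,
$$\Delta_t\le P_t(\theta^\star)+(1+\iota_t+\tau_t)\beta\sqrt{I_t(\theta^\star)}\le\beta\mu_t\sqrt{I_t(\theta^\star)}.$$
Summing, and using the Cauchy–Schwarz inequality and $\mu_t\ge1$, we get
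$$\mathcal R(T)\le\big(2\sqrt{11}+\tfrac12\big)\beta^2\Big(\sum_t\mu_t^2\Big)^{1/2}\le8\beta^2\Big(\sum_t\mu_t^2\Big)^{1/2}.\qquad\blacksquare$$

### C.3. Proof of Proposition 2

We first give a general criterion. Suppose $J\ge0$ and $F=J^a$ is differentiable for some $a\ge1$. Write
$$D_F(\theta,h)=F(\theta+h)-F(\theta)-\langle\nabla F(\theta),h\rangle.$$
Suppose that $\gamma\ge r$ satisfies $D_F(\theta,rh)\le\gamma\min_\pm D_F(\theta,\pm h)$ for all $\theta,h$. Then
$$\max_\pm F(\theta\pm rv)-F(\theta)\le r|\langle\nabla F(\theta),v\rangle|+\gamma\min_\pm D_F(\theta,\pm v)\le\gamma\Big(\max_\pm F(\theta\pm v)-F(\theta)\Big).$$
The map $s\mapsto(F(\theta)+s)^{1/a}-J(\theta)$ is increasing and concave, and vanishes at zero. Applying it gives $\omega(\theta,rv)\le\gamma\,\omega(\theta,v)$, so $g(r)\le\gamma$.

Part (ii) follows with $a=2$ and $\gamma=(M/m)r^2$. Part (i) follows from the case $J=\|\cdot\|$, where $M=m$, by taking linear images.

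For part (iii), take $a=p$, so that $F(\theta)=\sum_i|\theta_i|^p$. In one coordinate, for $h\ne0$,
$$D_F(\theta,h)=p(p-1)h^2\int_0^1(1-s)|\theta+sh|^{p-2}\,ds.$$
The integral is positive and continuous on the compact set $|\theta|+|h|=1$. By homogeneity, $D_F(\theta,h)$ is within constant factors of $h^2(|\theta|+|h|)^{p-2}$, with constants depending only on $p$. This expression is even in $h$, and replacing $h$ by $rh$ multiplies it by at most $r^{\max\{2,p\}}$. Summing over coordinates verifies the criterion with $\gamma=C_qr^{\max\{2,p\}}$.

For the lower bound, take $\theta=u_1$ and $v=u_2/r$. Then $J(\theta)=1$, $\omega(\theta,v)\le r^{-p}$ and $\omega(\theta,rv)=2^{1/p}-1$. $\blacksquare$
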